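# Differential Wiener Filtering and Sphering When the Differential Spectrum Changes Sign

Claude

*Autonomous unpublished manuscript*

*Abstract*—Differential blind source separation (BSS) cancels stationary noise by subtracting the statistics of two time domains. Its Wiener filtering and sphering stages were justified for positive differential spectra. We consider sources that gain power at some frequencies and lose it at others, so that the Wiener filter may be undefined or diverge. For every integrable differential spectrum that is nonzero almost everywhere and every $\delta>0$, we prove that some length in $[L,(1+\delta)L]$ has a differential correlation matrix whose inverse has norm $e^{o(L)}$. Neither smoothness nor a bound on the number of sign changes is needed. For exponentially decaying channels, selecting this length yields geometric convergence, and correlation errors of size $\xi$ yield a filter error $\xi^{1-o(1)}$. If the spectrum has at most $2\nu$ sign changes and a negative power of its modulus is integrable, one of any $2\nu$ consecutive large lengths is polynomially conditioned. For several sensors with an almost everywhere invertible differential spectral matrix, all lengths may be singular, but deleting suitable edge taps restores the bound $e^{o(L)}$. Examples show that $o(L)$ and $2\nu$ cannot be improved, and that a channel decaying like $\exp(-r/\log_2^5 r)$ can make every large length fail.

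## I. INTRODUCTION

Differential BSS methods [1], [2] separate nonstationary sources of interest in the presence of any number of stationary noise sources. In the convolutive method of Thomas, Deville, and Hosseini [1], an extracted signal $e(n)$ is colored so as to recover its contribution to an observation $x(n)$. The coloring filter is

$$\mathbf c_L=\big(\mathbf R_e(n_2)-\mathbf R_e(n_1)\big)^{-1}\big(\mathbf r_{ex}(n_2)-\mathbf r_{ex}(n_1)\big), \tag{1}$$

where $L$ is its length and $n_1,n_2$ label two time domains. This is the differential Wiener filter [1, eq. (72)]. Related uses of nonstationarity appear in system identification [3] and causal regression [4].

In [1], each source keeps its spectral shape and has more power in the second domain. The matrix in (1) is then positive definite. A source such as speech changes its spectral shape, however, and the difference $d$ of its two spectra usually changes sign. The noise still cancels, but (1) becomes a saddle point of the differential error power. Here, we ask whether it still recovers the channel when $L$ grows.

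The matrix in (1) is a Toeplitz matrix with symbol $d$, and the difficulty is its eigenvalue closest to zero. For positive symbols, convergence results go back to Baxter [5]. If $d>0$ almost everywhere (a.e.), this eigenvalue is $e^{-o(L)}$, which is a form of the Erdős–Turán theorem (see [6]). For general real symbols, Szegő's theorem [7] gives the distribution of the eigenvalues but does not bound an individual one. The latter have been located for special symbols that cross the considered level twice [8], [9].

Runs of exactly singular Toeplitz matrices are described by the theory of Iohvidov [10] and by the block structure of the Padé table [11]. Look-ahead solvers [12], [13] skip nearly singular matrices, and their guarantees assume that such runs are short. Rectangular sections have been used to avoid the problem for invertible operators with off-diagonal decay [14]. To our knowledge, no subexponential bound was available for the square matrices of an arbitrary sign-changing symbol.

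We obtain such a bound for a suitable length in every range $[L,(1+\delta)L]$, assuming only that $d$ is integrable and nonzero a.e. The main tool is an explicit inequality that limits runs of *nearly* singular Hermitian Toeplitz matrices. We study the second-order stages of [1] only, and do not analyze its kurtosis iteration.

Section II treats one extracted signal. Section III treats the multisensor matrix used for differential sphering. Section IV gives exact examples that show the limits of these results, and Section V concludes. The technical proofs are in the Appendices.

## II. PROPOSED DIFFERENTIAL WIENER FILTERING METHOD FOR ONE EXTRACTED SIGNAL

### A. Signal Model and Goal

All signals are real, zero-mean, and jointly wide-sense stationary inside each of the two domains. They read

$$e(n)=s(n)+v(n),\qquad x(n)=c(n)*s(n)+v'(n), \tag{2}$$

where the channel $c$ is absolutely summable. We make the following assumptions.

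- The source $s$ is uncorrelated with $v$ and $v'$. It has spectral densities $S_1$ and $S_2$ in the two domains.
- The autocorrelation of $v$ and the cross-correlation of $v$ and $v'$ are the same in both domains. Thus $v'$ may contain the other sources of interest.

The *differential spectrum* is $d=S_2-S_1$. Every real, even, integrable function can be obtained in this way.

We write $z=e^{i\omega}$, denote by $\int f$ the mean of $f$ over the unit circle, and set $[f]_r=\int fz^{-r}$. We scale the signals so that $\int|d|\le1$. The differential autocorrelation of $e$ and its differential cross-correlation with $x$ are

$$t_r=[d]_r,\qquad \rho_h=\sum_r t_{h-r}\,c(r).$$

Let $W_L=\{-\lfloor L/2\rfloor,\dots,\lceil L/2\rceil-1\}$. Equation (1) is the solution of

$$\mathbf T_L\mathbf c_L=(\rho_h)_{h\in W_L},\qquad \mathbf T_L=(t_{h-r})_{h,r\in W_L}. \tag{3}$$

Filters are extended by zero outside their windows. Let $\sigma_L$ be the smallest singular value of $\mathbf T_L$, and let $E_L=\sum_{|r|\ge L/2}|c(r)|$. Since $|t_r|\le1$, the entries of $\mathbf T_L(\mathbf c_L-c|_{W_L})$ are at most $E_L$ in modulus. Hence

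$$\|\mathbf c_L-c\|_2\le\big(1+\sqrt L/\sigma_L\big)E_L. \tag{4}$$

Our goal is therefore to bound $\sigma_L$ from below.

### B. New Bound for Consecutive Filter Lengths

For a polynomial $q$, let $\|q\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. The differential correlations at the output of the filter $q$ are the numbers $[d|q|^2]_h$. We measure how well a filter can hide the nonstationarity up to lag $k$ by

$$\tau(N,k)=\min_{\deg q<N,\ \|q\|=1}\ \max_{|h|\le k}\big|[d\,|q|^2]_h\big|\ \le 1. \tag{5}$$

Complex coefficients are allowed. We will use two properties of this quantity.

**Lemma 1.** *If $d\ne0$ a.e., then for all $\delta,\varepsilon>0$ we have $\tau(N,\lfloor\delta N\rfloor)\ge e^{-\varepsilon N}$ for all large $N$.*

**Lemma 2.** *Let $d$ be real with $\int|d|\le1$. For all integers $k\ge1$ and $2k-1\le K\le L$,*

$$\max_{L\le j\le L+K}\sigma_j\ \ge\ \left[\frac{\tau(2L,k)^2}{2}\Big(\frac{K}{88L}\Big)^{5K}\right]^{K/(K-2k+2)}. \tag{6}$$

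These lemmas are proved in Appendices B and C. Lemma 2 says that a run of nearly singular matrices forces one filter to hide the nonstationarity at many lags. Lemma 1 excludes this. Together they give our main result.

**Theorem 1.** *Let $d$ be real and integrable.*

*(a) If $d\neq0$ a.e., then for every $\delta>0$,*

$$\lim_{L\to\infty}\frac1L\log\max_{L\le j\le(1+\delta)L}\sigma_j=0. \tag{7}$$

*(b) Suppose that $dp\ge0$ a.e. for a nonzero real trigonometric polynomial $p$ of degree at most $\nu$, where $\nu\ge1$. Suppose also that $\int|d|^{-\gamma}<\infty$ for some $\gamma>0$. Then there is a constant $A$ such that, for all large $L$,*

$$\max_{L\le j<L+2\nu}\sigma_j\ge L^{-A}. \tag{8}$$

The polynomial $p$ exists whenever $d$ changes sign at most $2\nu$ times on the circle. One takes $\pm\prod\sin((\omega-\omega_i)/2)$ over the sign changes $\omega_i$.

### C. Summary of Proposed Method

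Fix $0<\delta\le1$ and a nominal length $L$.

Step 1) Estimate $t_r$ and $\rho_r$ for $|r|\le2L$. Denote by $\xi$ a bound on the errors of these estimates. It may include sampling errors, residual crosstalk in $e$, and imperfect stationarity of the noise.

Step 2) Among *all* lengths $j\in[L,(1+\delta)L]$, even and odd, select one whose estimated matrix $\hat{\mathbf T}_j$ has the largest smallest singular value.

Step 3) Solve the estimated system (3) at this length, and call the result $\hat{\mathbf c}$.

**Theorem 2.** *Assume that $d\ne0$ a.e. and that $|c(r)|\le Ce^{-\kappa|r|}$ for some $C,\kappa>0$. For every $\varepsilon>0$, there is an $L_0$ such that, if $L\ge L_0$ and $\xi\le e^{-\varepsilon L}$, the selected matrix is invertible and*

$$\|\hat{\mathbf c}-c\|_2\le e^{\varepsilon L}\big(e^{-\kappa L/2}+\xi\big). \tag{9}$$

In particular, fix any $A'\ge2/\kappa$ and take $L=\lceil A'\log(1/\xi)\rceil$. The filter error is then at most $\xi^{1-o(1)}$ as $\xi\to0$.

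With exact statistics, we may let $\delta$ tend to zero slowly in (7). This gives lengths $j_1<j_2<\cdots$, depending only on $d$, with $j_{m+1}/j_m\to1$ and $\sigma_{j_m}=e^{-o(j_m)}$. By (4), every channel as in Theorem 2 satisfies

$$\limsup_{m\to\infty}\|\mathbf c_{j_m}-c\|_2^{1/j_m}\le e^{-\kappa/2}. \tag{10}$$

For $c(r)=e^{-\kappa|r|}$, no filters on the same windows have a better rate. Under the assumptions of Theorem 1(b), the polynomial decay $E_L=o(L^{-A-1/2})$ already gives convergence along the lengths provided by (8).

### D. Convergence Proofs

*Proof of Theorem 1(a):* Given $\varepsilon>0$, choose $0<\delta'\le\min(\delta,1)$ with $5\delta'\log(88/\delta')\le\varepsilon$. Set $K=\lfloor\delta'L\rfloor$ and $k=\lceil K/4\rceil$. Then $2k-2\le K/2$, so the outer exponent in (6) is at most 2. The function $u\log(88/u)$ increases on $(0,1]$, so $(88L/K)^{5K}\le e^{\varepsilon L}$.

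Lemma 1 gives $\tau(2L,k)\ge e^{-\varepsilon L}$ for large $L$. The maximum in (7) is therefore at least $e^{-6\varepsilon L}/4$. The bound $\sigma_j\le j$ completes the proof.

*Proof of Theorem 1(b):* Let $w=dp=|d||p|$. Small negative powers of $|p|$ are integrable. By the Cauchy–Schwarz inequality, $I=\int w^{-\gamma'}$ is thus finite for some $\gamma'>0$. With $u=(2IN)^{-1/\gamma'}$, the set $\{w<u\}$ has normalized measure at most $1/(2N)$.

A polynomial $q$ in (5) satisfies $|q|\le1$ on the circle and $\int|q|^2\ge1/N$. Therefore,

$$\frac{u}{2N}\le\int dp\,|q|^2\le\|p\|\max_{|h|\le\nu}\big|[d|q|^2]_h\big|.$$

So $\tau(N,\nu)$ is at least a constant times $N^{-1-1/\gamma'}$. Applying (6) with $k=\nu$ and $K=2\nu-1$ gives (8).

*Proof of Theorem 2:* For large $L$, some admissible length has $\sigma_j\ge e^{-\varepsilon L/2}$. Moreover, $\|\hat{\mathbf T}_j-\mathbf T_j\|_2\le2L\xi\le e^{-\varepsilon L/2}/2$. The selected matrix thus has smallest singular value at least $e^{-\varepsilon L/2}/2$.

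At the selected length, the entries of $\hat{\mathbf T}_j(\hat{\mathbf c}-c|_{W_j})$ are bounded by $E_L+\xi(1+\|c\|_1)$. Hence

$$\|\hat{\mathbf c}-c\|_2\le E_L+2\sqrt{2L}\,e^{\varepsilon L/2}\big(E_L+\xi(1+\|c\|_1)\big).$$

Since $E_L=O(e^{-\kappa L/2})$, this implies (9).

## III. PROPOSED DIFFERENTIAL SPHERING METHOD FOR SEVERAL OBSERVATIONS

### A. Mixture Model and Goal

We now consider a vector $\mathbf x(n)$ of $P$ real observations. Let $\mathbf D$ be its differential spectral matrix, so that $[\mathbf D]_r$ is the change in $E\{\mathbf x(n+r)\mathbf x(n)^T\}$ between the domains. We assume that its entries are integrable and scale them to have mean modulus at most 1.

Differential sphering [1] uses the symmetric matrix

$$\mathbf T=([\mathbf D]_{h-r})_{0\le h,r<L}.$$

We call each of its $PL$ indices a *tap*. A tap consists of a sensor and a position between $0$ and $L-1$.

Selecting the length is no longer sufficient. Take two uncorrelated white sources with differential powers $1/2$ and $-1/2$, and let

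$$x_1(n)=s_1(n-1)+s_2(n-1),\qquad x_2(n)=s_1(n)-s_2(n).$$

Then

$$\mathbf D=\begin{pmatrix}0&z\\ z^{-1}&0\end{pmatrix}$$

is unitary at every frequency. Yet the row of $\mathbf T$ for the first tap of $x_1$ is zero for every $L$. We therefore allow some taps to be deleted.

### B. Summary of Proposed Method

Fix $0<\delta<1/2$ and set $k=\lfloor\delta L\rfloor$. The taps at positions $k,\dots,L-k-1$ are called *inner*, and the others *outer*.

Step 1) Among the sets $S$ of taps that contain all inner taps, select one that maximizes $|\det\mathbf T_{SS}|$.

Step 2) Diagonalize $\mathbf T_{SS}=\mathbf E\boldsymbol\Delta\mathbf E^T$ with $\mathbf E$ orthogonal, and set $\mathbf B=|\boldsymbol\Delta|^{-1/2}\mathbf E^T$. Then $\mathbf B\mathbf T_{SS}\mathbf B^T$ is diagonal with entries $\pm1$.

**Theorem 3.** *If $\det\mathbf D\ne0$ a.e., then $\mathbf T_{SS}$ is invertible for all large $L$, and $\|\mathbf T_{SS}^{-1}\|_2=\|\mathbf B\|_2^2\le e^{o(L)}$.*

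Maximizing a principal minor to bound the entries of a pivoted matrix is a known device [15]. What has to be added here is control of the inner taps. We make no claim about the cost of Step 1.

### C. Conditioning Proof

Extend (5) to vector polynomials $\mathbf q$ by replacing $|[d|q|^2]_h|$ with the largest modulus of an entry of $[\mathbf D\mathbf q\mathbf q^*]_h$. The norm $\|\mathbf q\|$ sums over all components. Appendix B proves Lemma 1 in this generality, assuming $\det\mathbf D\ne0$ a.e.

Let $\sigma$ be the smallest singular value of the matrix formed by the inner columns of $\mathbf T$. A vector $\mathbf y$ on the inner taps defines a polynomial $\mathbf q$ of degree less than $L-2k$. The vector $\mathbf T\mathbf y$ lists the coefficients $[\mathbf D\mathbf q]_r$ for $-k\le r<L-k$. Since

$$[\mathbf D\mathbf q\mathbf q^*]_h=\sum_r[\mathbf D\mathbf q]_{h+r}[\mathbf q]_r^*,$$

we obtain $\tau(L,k)\|\mathbf q\|^2\le\|\mathbf T\mathbf y\|_2\|\mathbf q\|$. Thus $\sigma\ge\tau(L,k)\ge e^{-o(L)}$.

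For large $L$, the inner columns are therefore independent and can be extended to a basis of the column space. In a symmetric matrix, the principal submatrix indexed by such a basis is invertible. The maximum in Step 1 is hence nonzero. Define

$$\mathbf V=\mathbf T_{SS}^{-1},\qquad \mathbf Z=\mathbf T_{S^cS}\mathbf V,\qquad \mathbf H=\mathbf T_{S^cS^c}-\mathbf Z\mathbf T_{SS^c}.$$

Let $i,i'$ be distinct outer taps in $S$, and let $j,j'$ be distinct taps outside $S$. The Schur complement formulas give the following ratios of determinants.

| Change of $S$ | Ratio |
|---|---|
| remove $i$ | $V_{ii}$ |
| remove $i,i'$ | $V_{ii}V_{i'i'}-V_{ii'}^2$ |
| add $j$ | $H_{jj}$ |
| add $j,j'$ | $H_{jj}H_{j'j'}-H_{jj'}^2$ |
| replace $i$ by $j$ | $V_{ii}H_{jj}+Z_{ji}^2$ |

All these ratios have modulus at most 1. So every entry of $\mathbf V$, $\mathbf Z$, or $\mathbf H$ with two outer indices has modulus at most $\sqrt2$.

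Put $M=PL$, so that $\sigma\le\|\mathbf T\|_2\le M$. For a vector $\mathbf y$ supported on $S$, we have $\sigma\|\mathbf y_{\rm in}\|_2\le\|\mathbf T\mathbf y\|_2+M\|\mathbf y_{\rm out}\|_2$. Consequently,

$$\|\mathbf y\|_2\le\mu\big(\|\mathbf T\mathbf y\|_\infty+\|\mathbf y_{\rm out}\|_\infty\big),\qquad \mu=2M^{3/2}/\sigma\ge2. \tag{11}$$

We apply (11) three times, with $\mathbf e_i$ denoting a coordinate vector.

1) Let $\mathbf y=\mathbf V\mathbf e_i$ with $i$ outer. Then $\mathbf T\mathbf y$ consists of $\mathbf e_i$ and $\mathbf Z\mathbf e_i$, so $\|\mathbf y\|_2\le3\mu$.

2) Let $\mathbf y=\mathbf Z^T\mathbf e_j$. Then $\mathbf T\mathbf y$ is column $j$ of $\mathbf T$, with $\mathbf H\mathbf e_j$ subtracted on $S^c$. So $\|\mathbf y\|_2\le4\mu$.

3) Let $\mathbf y=\mathbf V\mathbf e_i$ with $i$ inner. Item 2 gives $\|\mathbf T\mathbf y\|_\infty\le4\mu$. Item 1 and the symmetry of $\mathbf V$ give $\|\mathbf y_{\rm out}\|_\infty\le3\mu$. So $\|\mathbf y\|_2\le7\mu^2$.

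Every column of $\mathbf V$ is now bounded, and

$$\|\mathbf V\|_2\le28\,(PL)^{7/2}\,\tau(L,k)^{-2}.$$

This proves Theorem 3.

## IV. ANALYTICAL EXAMPLES

### A. Length Selection Is Necessary

Take $S_2=1+\frac12\cos\omega$ and the white spectrum $S_1=1+\frac12\cos\omega_0$, with $0<\omega_0<\pi$. Let $c(r)=\beta^r$ for $r\ge0$ and $c(r)=0$ otherwise, where $0<\beta<1$.

Write $W_L=\{u+1,\dots,u+L\}$. By (3), the error $f=\mathbf c_L-c$ satisfies

$$f(h-1)-2\cos\omega_0\,f(h)+f(h+1)=0,\qquad h\in W_L,$$

with $f(u)=0$ and $f(u+L+1)=-\beta^{\lceil L/2\rceil}$. There is no solution if $\sin((L+1)\omega_0)=0$. Otherwise, the unique solution is

$$f(u+m)=-\beta^{\lceil L/2\rceil}\frac{\sin(m\omega_0)}{\sin((L+1)\omega_0)},\qquad 1\le m\le L.$$

For $\omega_0=\pi/2$, the filter thus fails to exist at every odd length. These are exactly the lengths $2R'+1$ used in [1].

Now let $\omega_0/\pi$ be irrational, with $|\sin((L+1)\omega_0)|<e^{-L^2}$ infinitely often. Such frequencies form a dense $G_\delta$ set. Then every $\mathbf T_L$ is invertible, but the errors are unbounded for every $\beta$. A related arithmetic effect for sign-changing weights is due to Stahl (see [16, Sec. 14]).

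The number $2\nu$ in (8) is also optimal. For $d=\cos\nu\omega$, grouping the indices modulo $\nu$ splits $\mathbf T_L$ into tridiagonal blocks with zero diagonal. Such a block is invertible exactly when its size is even. So $\mathbf T_L$ is invertible exactly when $2\nu$ divides $L$.

### B. Limits of the Subexponential Bound

Choose disjoint arcs $I_n\subset(0,\pi)$, $n\ge3$, with centers $\theta_n$ and half-lengths $n^{-2}$. Given integers $M_n$, let $g_n=\operatorname{sign}\cos(M_n\omega)$. Define

$$d=g_n\ \text{ on } I_n\cup(-I_n),\qquad d=1\ \text{ elsewhere}.$$

This spectrum is even, and $|d|=1$ a.e. We use the test function

$$q=\cos^{2m}\big((\omega-\theta_n)/2\big).$$

Its frequencies lie in $[-m,m]$, and $[q]_0\ge1/(2m+1)$. Outside $I_n$, it is at most $\eta=\exp(-m/(4n^4))$.

The frequencies of $g_n$ are the odd multiples of $M_n$. If $2m+1\le L\le M_n$, then $g_nq$ has no frequency in $W_L$. Since $|(d-g_n)q|\le2\eta$, we get

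$$\|\mathbf T_Lq\|_2\le2\eta. \tag{12}$$

*No rate holds in (7).* Let $\varepsilon_L\to0$ be given. Taking $m=\lfloor(L-1)/2\rfloor$ in (12) yields

$$\sigma_L\le2L\exp(-m/(4n^4)),\qquad L\le M_n.$$

Choose increasing $M_n$ such that this bound, with $n+1$ in place of $n$, is at most $e^{-\varepsilon_LL}$ for all $L>M_n$. Then $\sigma_L\le e^{-\varepsilon_LL}$ for *every* large $L$.

*Almost exponential decay of the channel is not enough.* Take $M_n=2^n$. Let $c(2^n)=\exp(-2^n/n^5)$ for $n\ge3$, let the other coefficients be zero, and put $C(z)=\sum_rc(r)z^r$. For $2^{n-1}<L\le2^n$, choose $m=2^{n-2}$.

Testing (3) against $q$ and using (12), any solution satisfies

$$\Big|\int dCq\Big|\le2\eta\|\mathbf c_L\|_2.$$

On the other hand, the sum of $2^{n'}$ and an odd multiple of $2^n$ lies in $[-m,m]$ only when $n'=n$ and the sum is zero. Hence $\int g_nCq=\frac2\pi c(2^n)[q]_0$, and this differs from $\int dCq$ by at most $2\eta\|c\|_1$. It follows that

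$$\|\mathbf c_L\|_2\ge\frac{\exp\big(2^{n-4}/n^4-2^n/n^5\big)}{\pi(2^{n-1}+1)}-\|c\|_1\ \longrightarrow\ \infty.$$

No subsequence of lengths gives convergent filters. This is caused by the signs alone, since for $d=1$ the filter $\mathbf c_L$ is just the truncation of $c$.

Finally, the assumption $d\ne0$ a.e. cannot simply be removed. If a bounded $d$ vanishes on an arc, the same test function, centered on that arc, shows that $\sigma_L$ is exponentially small.

## V. CONCLUSION

We have shown that differential Wiener filtering does not require a positive differential spectrum. If this spectrum is integrable and nonzero a.e., a small adjustment of the length recovers exponentially decaying channels at the rate of truncation. For several sensors with an a.e. invertible differential spectral matrix, deleting edge taps gives a signed sphering matrix of subexponential norm.

Two questions remain open. The first is the exact decay that a channel needs when $|d|$ is bounded above and below. It lies between exponential decay and the example of Section IV-B. The second is the convergence of the differential kurtosis iteration after signed sphering.

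## APPENDIX A
## NORM OF A PRODUCT OF POLYNOMIALS

We need an inequality of the classical Gelfond–Mahler type. If $\deg w\le m$, $\deg q\le N$, and $1\le m\le N$, then

$$\|w\|\,\|q\|\le(22N/m)^m\,\|wq\|. \tag{13}$$

After scaling, write $w=w_1w_2$. Here, $w_1$ is a product of $m_1$ factors $1-\alpha z$ and $w_2$ is a product of $m_2$ factors $z-\beta$, with all $|\alpha|,|\beta|\le1$ and $m_1+m_2\le m$. Then $\|w\|\le2^m$.

The Taylor coefficients of $1/w_1$ are dominated by those of $(1-z)^{-m_1}$. Thus, for $\deg f\le n$,

$$\|f\|\le\binom{n+m_1}{m_1}\|w_1f\|.$$

Reversing the order of the coefficients gives the same bound for $w_2$, with $m_2$ in place of $m_1$. Therefore,

$$\|q\|\le\binom{N+m_2}{m_2}\binom{N+m_1+m_2}{m_1}\|wq\|\le2^m\binom{N+m}{m}\|wq\|.$$

Since $4^m\binom{N+m}{m}\le(8eN/m)^m$, this proves (13). Summing over components extends it to vector polynomials $\mathbf q$.

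## APPENDIX B
## PROOF OF LEMMA 1

We treat a $P\times P$ integrable matrix $\mathbf D$ that is invertible a.e. The case $P=1$ is Lemma 1. The argument uses weak limits of reproducing kernels, as is done for positive measures in [6].

Suppose that, for infinitely many $N$, there is a vector polynomial $\mathbf q$ with $\deg\mathbf q<N$ and $\|\mathbf q\|=1$ such that all entries of $[\mathbf D\mathbf q\mathbf q^*]_h$ are at most $e^{-\varepsilon N}$ in modulus for $|h|\le\delta N$. Choose $0<\delta'<\min(\delta,1)$ with $\delta'\log(22/\delta')\le\varepsilon/4$, and set $m=\lfloor\delta'N\rfloor$.

The space $\{w\mathbf q:\deg w<m\}$ has dimension $m$. Let $\mathbf u_i=w_i\mathbf q$ be an orthonormal basis of it in $L^2$. Each $\mathbf u_i$ has at most $2PN$ coefficients, so $\|\mathbf u_i\|\le\sqrt{2PN}$. By (13), $\|w_i\|\le\sqrt{2PN}\,e^{\varepsilon N/4}$. Define

$$\mathbf G_N=\frac1m\sum_i\mathbf u_i\mathbf u_i^*=\Big(\frac1m\sum_i|w_i|^2\Big)\mathbf q\mathbf q^*.$$

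The scalar factor is a trigonometric polynomial of degree less than $m$ and norm at most $2PNe^{\varepsilon N/2}$. For each fixed $h$ and large $N$, we have $|h|+m\le\delta N$. The entries of $[\mathbf D\mathbf G_N]_h$ are then at most $2PNe^{-\varepsilon N/2}$ in modulus, and tend to zero.

The matrix $\mathbf G_N$ is positive semidefinite, and $\int\operatorname{tr}\mathbf G_N=1$. Complete the $\mathbf u_i$ to an orthonormal basis of all vector polynomials of degree less than $N+m$. For any such basis, the squared Euclidean norms sum to $P(N+m)$ at every point of the circle. Hence $\operatorname{tr}\mathbf G_N\le P(N+m)/m$, which is bounded in $N$.

A subsequence thus converges weak-* in $L^\infty$ to a matrix $\mathbf G$ with $\int\operatorname{tr}\mathbf G=1$. Since $\mathbf D$ is integrable, all Fourier coefficients of $\mathbf D\mathbf G$ vanish. So $\mathbf D\mathbf G=\mathbf 0$ a.e., and therefore $\mathbf G=\mathbf 0$ a.e. This is a contradiction.

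## APPENDIX C
## PROOF OF LEMMA 2

There is nothing to prove if the maximum in (6) exceeds 1. Otherwise, let $\eta\in(0,1]$ be any upper bound for $\sigma_L,\dots,\sigma_{L+K}$. It suffices to show that $\eta$ is at least the right-hand side of (6). Put $\Lambda=88L/K$.

*1) Cross-determinants:* For $L\le j\le L+K$, let $\lambda_j$ be an eigenvalue of $\mathbf T_j$ with $|\lambda_j|=\sigma_j$. Write a corresponding eigenvector as a polynomial $q_j$ with $\deg q_j<j$ and $\|q_j\|=1$. As formal Fourier series,

$$dq_j=b_j+\lambda_jq_j+z^ja_j,$$

where $b_j$ contains only negative powers and $a_j$ only nonnegative powers. All coefficients of $dq_j$ have modulus at most 1.

Let $F=\sum_{r\ge0}t_rz^r$ and $G=\sum_{r<0}t_rz^r$. The series $Gq_j$ has no power above $j-2$. So there is a polynomial $p_j$ of degree less than $j$ with

$$Fq_j=p_j+z^ja_j,\qquad Gq_j=b_j+\lambda_jq_j-p_j.$$

For $i<l$, we use the cross-determinant familiar from Padé approximation [11],

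$$X_{il}=p_lq_i-p_iq_l.$$

Eliminating $p_i$ and $p_l$ in the two possible ways gives

$$X_{il}=z^ia_iq_l-z^la_lq_i, \tag{14}$$

$$X_{il}=b_lq_i-b_iq_l+(\lambda_l-\lambda_i)q_iq_l. \tag{15}$$

By (14), $X_{il}$ has no power below $i$. By (15), its part with powers at least $l-1$ has norm at most $2\eta$. Thus

$$X_{il}=z^iY_{il}+R_{il},\qquad \deg Y_{il}\le l-i-2,\qquad \|R_{il}\|\le2\eta, \tag{16}$$

with $Y_{il}=0$ when $l=i+1$. The essential point is that the degree of $Y_{il}$ depends on $l-i$ and not on $L$.

*2) Doubling the distance:* For $i<j<l$, direct expansion gives

$$q_jX_{il}=q_lX_{ij}+q_iX_{jl}.$$

If $l-i\le m\le2L$, then (16) and (13), with $N=2L$, imply

$$\|X_{il}\|\le(44L/m)^m\big(\|X_{ij}\|+\|X_{jl}\|+2\eta\big)+2\eta. \tag{17}$$

Let $x_n$ be the maximum of $2\eta$ and of all $\|X_{il}\|$ with $l-i\le2^n$. Then $x_0=2\eta$. Taking $j$ halfway between $i$ and $l$ in (17), we obtain, for $2\le2^n\le2L$,

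$$x_n\le4\,(44L/2^n)^{2^n}x_{n-1}\le(88L/2^n)^{2^n}x_{n-1}.$$

Let $M=2^{n_0}$ satisfy $K\le M<2K$. Summing the logarithms gives

$$\log\frac{x_{n_0}}{x_0}\le\sum_{n=1}^{n_0}2^n\Big(\log\frac{88L}M+(n_0-n)\log2\Big)\le2M\log\frac{176L}M\le4K\log\Lambda.$$

The last step uses the monotonicity of $u\log(176L/u)$ on $(0,2L]$. Hence $\|X_{L,L+K}\|\le2\eta\Lambda^{4K}$. By (14), the moduli of the first $K$ coefficients of $a_Lq_{L+K}$ sum to at most $2\eta\Lambda^{4K}$.

*3) Separating the two factors:* This step is a finite analog of Titchmarsh's convolution theorem. Let $A$ and $Q$ be the truncations of $a_L$ and $q_{L+K}$ to degrees less than $K$. Then $\|A\|\le K$ and $\|Q\|\le1$. With $u=\eta^{1/K}$, the previous bound gives

$$\|A(uz)Q(uz)\|\le2\eta\Lambda^{4K}+Ku^K\le3\eta\Lambda^{4K}.$$

Let $\alpha$ and $\beta$ be the sums of the moduli of the first $k$ coefficients of $A$ and $Q$, respectively. Applying (13) with $m=N=K$ yields

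$$\alpha\beta\,u^{2k-2}\le\|A(uz)\|\,\|Q(uz)\|\le3\cdot22^K\eta\Lambda^{4K}\le\eta\Lambda^{5K}.$$

Consequently,

$$\alpha\beta\le\Lambda^{5K}\eta^{(K-2k+2)/K}. \tag{18}$$

*4) Comparison with $\tau=\tau(2L,k)$:* For any polynomial $q$,

$$[d|q|^2]_h=\sum_r\overline{[q]_r}\,[dq]_{h+r}. \tag{19}$$

Since $d$ is real, the values at $h$ and $-h$ have equal moduli. We may therefore compute the maximum in (5) with either sign of $h$.

For $q=q_L$, take $0\le h\le k$. Only coefficients of $\lambda_Lq_L$ and the first $k$ coefficients of $a_L$ occur in (19). So $\tau\le\max(\eta,\alpha)$.

For $q=q_{L+K}$, take $-k\le h\le0$. The terms with $h+r\ge0$ contribute at most $\eta$. The others have $r<k$ and contribute at most $\beta$. So $\tau\le\eta+\beta$.

If $\eta>\tau/2$, the required bound holds because the right-hand side of (6) is at most $\tau/2$. If $\eta\le\tau/2$, then $\alpha\ge\tau$ and $\beta\ge\tau/2$, and (18) gives the required bound. This proves Lemma 2.
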